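# Sufficient Weighted Partitions of Scenario-independent Size for Multistage Stochastic Linear Programs with Fixed Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Ackooij, de Oliveira and Song showed that the scenarios of a nondegenerate two-stage stochastic linear program with fixed recourse and fixed costs can be aggregated, without changing the optimal value, into a number of clusters that does not depend on the number of scenarios. We extend this theorem to any number of stages, with random costs, arbitrary interstage dependence and no nondegeneracy assumption. The optimal value is assumed finite, and all matrices that multiply recourse decisions are deterministic. Our clusters may share scenarios and use future information, subject to a consistency condition that keeps the aggregated problem a relaxation. Both features are necessary already for three stages. Under complete recourse we determine the worst-case number of clusters exactly, for every choice of the matrices, and show that it can be doubly exponential in the horizon. Under complete recourse the theorem also holds for general distributions with integrable data and bounded costs.

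**Keywords:** Multistage stochastic programming; scenario aggregation; sufficient partitions

## 1 Introduction

This paper studies how far the scenarios of a multistage stochastic linear program can be aggregated before its optimal value changes. Let $N$ be a finite set of scenarios with positive probabilities, arranged in a tree with $H\ge 2$ stages. The tree is described by a filtration $\{\emptyset,N\}=\mathcal F_1\subseteq\dots\subseteq\mathcal F_H=2^N$, and $\mathbb E_t$ denotes conditional expectation given $\mathcal F_t$. For a polyhedron $X\subseteq\mathbb R^{n_1}$, the problem is

$$z^*:=\min_{x\in X}\ c^{\mathsf T}x+\mathcal Q(x),\tag{1}$$

where

$$\mathcal Q(x):=\inf\Big\{\mathbb E\sum_{t=2}^H q_t^{\mathsf T}x_t\ \Big|\ x_1=x,\ \ T_tx_{t-1}+W_tx_t\ge h_t,\ \ x_t\in\mathbb R^{n_t}_+,\ \ t=2,\dots,H\Big\}.\tag{2}$$

The decisions $x_t$, the right-hand sides $h_t\in\mathbb R^{m_t}$ and the costs $q_t$ are adapted, that is, $\mathcal F_t$-measurable. The matrix $T_2$ is $\mathcal F_2$-measurable.

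We assume throughout that $z^*$ is finite and that the problem has *fixed recourse*: the matrices $W_2,\dots,W_H$ and $T_3,\dots,T_H$, which multiply recourse decisions, are deterministic. We also choose polytopes $C_t$, with $k_t$ vertices, that contain all realizations of $q_t$. *Fixed costs* means $k_t=1$. For arbitrary costs a simplex can be used, so that $k_t\le n_t+1$.

An adapted process $\lambda=(\lambda_2,\dots,\lambda_H)$ is *dual feasible* if

$$\lambda_t\ge0,\qquad W_t^{\mathsf T}\lambda_t+T_{t+1}^{\mathsf T}\,\mathbb E_t\lambda_{t+1}\le q_t,\qquad t=2,\dots,H.\tag{3}$$

Here and below, terms with index $H+1$ are omitted. By weak duality, such a process gives the *cut*

$$\mathcal Q(x)\ge\ell_\lambda(x):=\mathbb E\Big[\sum_{t=2}^Hh_t^{\mathsf T}\lambda_t-\lambda_2^{\mathsf T}T_2x\Big].\tag{4}$$

Aggregation is a classical source of bounds for (1). Birge [3] derives error bounds for aggregated programs, and Wright [18] aggregates with respect to coarser information structures. Frauendorfer [9] and Kuhn [10] construct discrete processes that bound multistage programs from both sides. A recent survey is [11]. In general these bounds leave a gap.

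A partition of the scenarios is *sufficient* if the aggregated problem leaves no gap. Song and Luedtke [15] introduced this notion for two stages and found sufficient partitions of size independent of $|N|$ for simple recourse. Van Ackooij, de Oliveira and Song [17, Theorem 2.1] extended their result to fixed, relatively complete recourse with fixed costs. Their bound is $n_1-m_1+|E|$, where $m_1$ is the number of equations defining $X$ and $E$ is the set of extreme points of the second-stage dual polyhedron, assumed nondegenerate. Ramirez-Pico and Moreno [13] and Forcier and Leclère [8] obtain finite exact partitions for two-stage problems with general distributions.

Less is known for $H\ge3$. Forcier, Gaubert and Leclère [7] quantize stagewise independent costs exactly, but their constraint data have finite support, and the size of the result depends on that support. Siddig and Song [14] use stagewise partitions within stochastic dual dynamic programming. They argue that a coarse tree that is sufficient along all sample paths is driven towards the original tree. We are not aware of an earlier multistage analogue of [17, Theorem 2.1].

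The difficulty is visible in (3). The set available to $\lambda_t$ moves with $\mathbb E_t\lambda_{t+1}$, so an optimal dual solution may take a different value at every node. We therefore make the conditional distribution of the next stage's extreme point a variable of the dual polyhedron. The enlarged polyhedron is the same at all nodes of a stage. Each node can be split into pieces that correspond to its extreme points, and pieces of the same type can be averaged.

Our contributions are the following.

- First, every problem (1) with fixed recourse and finite value has a sufficient weighted partition whose size is bounded in terms of $H$ and the stage dimensions alone (Theorem 3.1). For $H=2$ the argument recovers [17, Theorem 2.1]. Under complete recourse, the result extends to general distributions with integrable data and bounded costs (Theorem 3.2).
- Second, under complete recourse our construction has exactly the optimal worst-case size, at every stage and for all matrices (Theorem 4.1). This size can be doubly exponential in $H$ (Proposition 4.1).
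- Third, we justify the class of partitions used. No bound independent of $|N|$ holds if scenario splitting or the use of future information is forbidden (Proposition 4.2). For right-hand side uncertainty, the class contains every finite tree that gives a lower bound for all models (Proposition 2.1).

Section 2 introduces the partitions and their basic properties. Section 3 proves the existence theorems, and Section 4 proves the lower bounds.

## 2 Partition trees and lower approximations of the recourse function

Consider a finite rooted tree with levels $U_1=\{o\},U_2,\dots,U_H$, all of whose leaves lie in $U_H$. We call its nodes *clusters* and write $S(u)$ for the set of successors of $u$.

**Definition 2.1** A *partition tree* $\mathcal P$ assigns a weight function $w_u:N\to[0,1]$ to every cluster, and a cost $\bar q_u\in C_t$ to every $u\in U_t$ with $t\ge2$. The weights satisfy $w_o=1$, $\pi_u:=\mathbb Ew_u>0$, and $w_u=\sum_{v\in S(u)}w_v$ whenever $u$ is not a leaf. Writing $a_u:=\mathbb E_tw_u$ for $u\in U_t$ and $\pi_{v|u}:=\pi_v/\pi_u$, we require

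$$\mathbb E_tw_v=\pi_{v|u}\,a_u\qquad\text{for all }u\in U_t,\ v\in S(u),\tag{5}$$

$$\sum_{u\in U_t}a_u\bar q_u=q_t\qquad\text{for }t=2,\dots,H.\tag{6}$$

We call $\mathcal P$ *unsplit* if all weights are $0$ or $1$, and *nonanticipative* if $w_u$ is $\mathcal F_t$-measurable for all $t$ and $u\in U_t$.

The number $w_u(i)$ is the share of scenario $i$ placed in cluster $u$. Thus $\mathcal P$ becomes an ordinary nested sequence of partitions once scenarios are replaced by identical copies with suitable probabilities. Condition (5) says that all original nodes in a cluster see the same probabilities for its successors. Condition (6) is automatic for fixed costs, and (5) is automatic for $H=2$. Unsplit partition trees with two stages and fixed costs are therefore exactly the partitions of [15, 17].

Conditions of the type (5)–(6) appear in Kuhn's bounds [10], and (5) is the causality condition of optimal transport [2]. The use of future information to obtain lower bounds is known as information relaxation [5].

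### 2.1 The partition-based master problem

The *master problem* of $\mathcal P$ is problem (1) posed on the tree of clusters, with probabilities $\pi_u$, costs $\bar q_u$ and the averaged data

$$\bar h_u:=\frac{\mathbb E[w_uh_t]}{\pi_u}\quad(u\in U_t),\qquad \bar T_u:=\frac{\mathbb E[w_uT_2]}{\pi_u}\quad(u\in U_2).\tag{7}$$

It has the same fixed matrices as (1), and it has $|U_H|$ scenarios. We denote its recourse function by $\mathcal Q^{\mathcal P}$ and call $\mathcal P$ *sufficient* if its optimal value is $z^*$.

**Lemma 2.1** *Every partition tree satisfies $\mathcal Q^{\mathcal P}(x)\le\mathcal Q(x)$ for all $x$.*

*Proof.* Take a policy feasible in (2) and set $\bar x_u:=\mathbb E[w_ux_t]/\pi_u=\mathbb E[a_ux_t]/\pi_u$ for $u\in U_t$. For $v\in S(u)$, condition (5) gives

$$\mathbb E[w_vx_t]=\pi_{v|u}\,\mathbb E[a_ux_t]=\pi_v\bar x_u .$$

Multiply the constraint of stage $t+1$ by $w_v/\pi_v$ and take expectations. The result is $T_{t+1}\bar x_u+W_{t+1}\bar x_v\ge\bar h_v$ if $t\ge2$, and $\bar T_vx+W_2\bar x_v\ge\bar h_v$ if $t=1$. So $\bar x$ is feasible for the master problem. Its cost is unchanged, because $\sum_{u\in U_t}\pi_u\bar q_u^{\mathsf T}\bar x_u=\mathbb E[q_t^{\mathsf T}x_t]$ by (6). □

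In particular, every optimal solution of (1) is optimal for the master problem of a sufficient partition tree.

The functions $a_u$ of a partition tree are adapted and satisfy

$$a_u\ge0,\qquad\sum_{u\in U_t}a_u=1,\qquad\mathbb E_ta_v=\pi_{v|u}\,a_u\quad(u\in U_t,\ v\in S(u)).\tag{8}$$

Conversely, weights can be recovered from any solution of this system.

**Lemma 2.2** *Let a tree carry positive probabilities $\pi_u$, with $\pi_o=1$ and $\pi_u=\sum_{v\in S(u)}\pi_v$ for non-leaves. Let $(a_u)$ be an adapted solution of (8), and let $w_u$ be the sum of $a_l$ over the leaves $l$ of the subtree rooted at $u$. Then $\mathbb E_tw_u=a_u$ and $\mathbb Ew_u=\pi_u$ for $u\in U_t$, and all requirements of Definition 2.1 that do not involve costs hold.*

*Proof.* The $w_u$ are nonnegative and additive over successors, and $w_o=1$. We have $w_u=a_u$ at the leaves. Backward induction gives $\mathbb E_tw_u=\sum_{v\in S(u)}\mathbb E_ta_v=a_u$. Hence $\mathbb E_tw_v=\mathbb E_ta_v=\pi_{v|u}a_u$, which is (5). Forward induction from $a_o=1$ gives $\mathbb Ea_u=\pi_u$. □

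For any vectors $(g_v)_{v\in U_{t+1}}$, system (8) also yields

$$\mathbb E_t\sum_{v\in U_{t+1}}a_vg_v=\sum_{u\in U_t}a_u\sum_{v\in S(u)}\pi_{v|u}\,g_v.\tag{9}$$

**Lemma 2.3** *If $(\bar\lambda_u)$ is dual feasible for the master problem, then $\lambda_t:=\sum_{u\in U_t}a_u\bar\lambda_u$ is dual feasible for (1), and both give the same cut.*

*Proof.* The master's dual constraint at $u\in U_t$ is

$$W_t^{\mathsf T}\bar\lambda_u+T_{t+1}^{\mathsf T}\sum_{v\in S(u)}\pi_{v|u}\bar\lambda_v\le\bar q_u .$$

Multiplying by $a_u$, summing over $U_t$ and using (6) and (9) gives (3). The cuts agree because $\mathbb E[a_uh_t]=\pi_u\bar h_u$ for $u\in U_t$ and $\mathbb E[a_uT_2]=\pi_u\bar T_u$ for $u\in U_2$. □

### 2.2 Partition trees and model-independent lower bounds

The next result shows that Definition 2.1 captures all lower bounds that are valid independently of the model. It is a multistage variant of the comparison theorems of Blackwell [4] and Strassen [16], and uses the separation argument familiar from that theory.

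Let $(\xi_t)_{t=2}^H$ be an adapted vector process on $N$. Let a second finite scenario tree have levels $U_t$, positive probabilities $\pi_u$ and data $\bar\xi_u$. A *model* consists of $X$, $c$ and deterministic $q_t,T_t,W_t,B_t$. It defines a problem (1) on each tree, with right-hand sides $B_t\xi_t$ and $B_t\bar\xi_u$, respectively.

**Proposition 2.1** *The following are equivalent.*

*(i) For every model, the optimal value on the second tree is at most the optimal value on the first.*

*(ii) The second tree carries weights as in Definition 2.1 with $\mathbb Ew_u=\pi_u$ and $\mathbb E[w_u\xi_t]=\pi_u\bar\xi_u$ for all $u\in U_t$, $t\ge2$.*

*Proof.* Lemma 2.1, whose proof does not need a finite optimal value, shows that (ii) implies (i).

Suppose that (ii) fails. The adapted solutions of (8) form a polytope $A$, which contains the constant solution $a_u=\pi_u$. By Lemma 2.2, the vector $(\pi_u\bar\xi_u)_u$ lies outside the image of $A$ under $a\mapsto(\mathbb E[a_u\xi_t])_u$. Hence there are vectors $g_u$ with

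$$\sum_{t\ge2}\sum_{u\in U_t}\pi_ug_u^{\mathsf T}\bar\xi_u>\max_{a\in A}\ \sum_{t\ge2}\sum_{u\in U_t}\mathbb E[a_ug_u^{\mathsf T}\xi_t].\tag{10}$$

Take free variables $y_t\in\mathbb R^{U_{t+1}}$ for $1\le t<H$ and $\theta_t\in\mathbb R$ for $t\ge2$. Consider the model that minimizes $\sum_{u\in U_2}\pi_uy_1(u)+\mathbb E\sum_{t\ge2}\theta_t$ subject to

$$\theta_t+y_{t-1}(u)-\sum_{v\in S(u)}\pi_{v|u}\,y_t(v)\ge g_u^{\mathsf T}\xi_t,\qquad u\in U_t,\ t\ge2.$$

Writing free variables as differences puts it in the form (1). On either scenario tree, its dual constraints are precisely (8). On the first tree its value is therefore the right side of (10). On the second tree the indicator functions of the nodes solve (8), so its value is at least the left side of (10). Thus (i) fails. □

## 3 Existence of sufficient partition trees of bounded size

We say that (1) has *relatively complete recourse* if, for every $t\ge2$, every adapted $(x_1,\dots,x_{t-1})$ that is feasible for the first $t-1$ stages has a feasible extension $x_t$. It has *complete recourse* if for every $t\ge2$ there is $d_t\ge0$ with $W_td_t\ge\mathbf 1$. The second property implies the first.

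### 3.1 Extended dual polyhedra and a universal tree

Let $\Delta(E)$ denote the set of probability vectors on a finite set $E$. Going backward from $t=H$ to $t=2$, define

$$D_t:=\Big\{(\lambda,q,\mu)\in\mathbb R^{m_t}_+\times C_t\times\Delta(E_{t+1})\ \Big|\ W_t^{\mathsf T}\lambda+T_{t+1}^{\mathsf T}\sum_{f\in E_{t+1}}\mu(f)\lambda^f\le q\Big\},$$

and let $E_t$ be the set of extreme points of $D_t$. We write them as $e=(\lambda^e,q^e,\mu^e)$. At $t=H$ the component $\mu$ is absent. The polyhedron $D_t$ contains no line, so

$$D_t=\operatorname{conv}E_t+\{(\rho,0,0)\mid\rho\ge0,\ W_t^{\mathsf T}\rho\le0\}.\tag{11}$$

Under complete recourse the cone in (11) is $\{0\}$, since $\mathbf 1^{\mathsf T}\rho\le\rho^{\mathsf T}W_td_t\le0$.

The *universal tree* $\mathcal U^*$ has a root and the levels

$$U_t^*:=\{(e_2,\dots,e_t)\in E_2\times\dots\times E_t\mid\mu^{e_\tau}(e_{\tau+1})>0\text{ for }2\le\tau<t\}.$$

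The successors of a sequence are its extensions by one entry, and $e(u)$ denotes the last entry of $u$. This tree depends only on the fixed matrices and the polytopes $C_t$. To bound its size, set

$$r:=\max_{t\ge3}\operatorname{rank}T_t,\qquad\sigma:=\max_{t\ge2}\,(m_t+n_t+k_t),\qquad\Gamma:=\sum_{j=0}^{H-2}(r+1)^j,$$

with $r=0$ when $H=2$.

**Lemma 3.1** *Each vector $\mu^e$ has at most $r+1$ positive entries, and $|E_2|\le2^{\sigma\Gamma}$.*

*Proof.* Write $q$ as a convex combination of the $k_t$ vertices of $C_t$, and add $n_t$ slack variables. This expresses $D_t$ as a linear image of a polyhedron in standard form. Every extreme point of $D_t$ is the image of an extreme point of that polyhedron. Such a point is determined by its support, and the columns in its support are linearly independent.

The column of $\mu(f)$ is $(T_{t+1}^{\mathsf T}\lambda^f,1)$, padded with a zero. These columns span a space of dimension at most $r+1$. So the support contains between $1$ and $r+1$ of the variables $\mu(f)$, and they can be chosen in at most $|E_{t+1}|^{r+1}$ ways. There are at most $\sigma$ other variables. Hence $|E_H|\le2^\sigma$ and $|E_t|\le2^\sigma|E_{t+1}|^{r+1}$, which gives the claim. □

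### 3.2 Representing dual solutions by extreme points

A *labeling* is an adapted process $\alpha_t\in\Delta(E_t)$, $t=2,\dots,H$, such that

$$\sum_{e\in E_t}\alpha_t(e)\,e=(\lambda_t,\ q_t,\ \mathbb E_t\alpha_{t+1}).\tag{12}$$

The first component defines $\lambda_t$, and we say that $\alpha$ *represents* $\lambda$. The other two components are constraints on $\alpha$. Since the point (12) lies in $D_t$, the process $\lambda$ is dual feasible.

**Lemma 3.2** *(i) Under complete recourse, every dual feasible process is represented by a labeling.*

*(ii) Under relatively complete recourse, some labeling represents a process $\lambda$ with*

$$c^{\mathsf T}x+\ell_\lambda(x)\ge z^*\qquad\text{for all }x\in X.\tag{13}$$

*Proof.* (i) Proceed backward in $t$. Once $\alpha_{t+1}$ is known, (3) says that $(\lambda_t,q_t,\mathbb E_t\alpha_{t+1})\in D_t=\operatorname{conv}E_t$. Let $\alpha_t$ be the barycentric coordinates of this point in a fixed triangulation of $D_t$ with vertex set $E_t$.

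(ii) We again construct $\alpha$ backward. Suppose that $\alpha_\tau$ and $\lambda_\tau$ satisfy (12) for $\tau>t$. Let $(P_t)$ be the problem of minimizing

$$c^{\mathsf T}x_1+\mathbb E\Big[\sum_{\tau=2}^tq_\tau^{\mathsf T}x_\tau+\sum_{\tau>t}h_\tau^{\mathsf T}\lambda_\tau-\lambda_{t+1}^{\mathsf T}T_{t+1}x_t\Big]$$

over the adapted $(x_1,\dots,x_t)$ that are feasible for the first $t$ stages. We maintain the property that $(P_t)$ has value at least $z^*$. It holds for $(P_H)$, which is problem (1).

Let $t\ge2$. The linear program $(P_t)$ is feasible and bounded. So there is an $\mathcal F_t$-measurable $\tilde\lambda_t\ge0$ such that its value is unchanged when the inequalities $T_tx_{t-1}+W_tx_t\ge h_t$ are dropped and $\mathbb E[\tilde\lambda_t^{\mathsf T}(h_t-T_tx_{t-1}-W_tx_t)]$ is added to the objective. Boundedness over $x_t\ge0$ forces

$$W_t^{\mathsf T}\tilde\lambda_t+T_{t+1}^{\mathsf T}\,\mathbb E_t\lambda_{t+1}\le q_t .$$

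Minimizing over $x_t$ then leaves problem $(P_{t-1})$, with $\tilde\lambda_t$ in place of $\lambda_t$.

The last inequality means that $(\tilde\lambda_t,q_t,\mathbb E_t\alpha_{t+1})\in D_t$. Applying (11) at each node gives $\alpha_t$ and $\lambda_t$ satisfying (12), with $\tilde\lambda_t=\lambda_t+\rho_t$, $\rho_t\ge0$ and $W_t^{\mathsf T}\rho_t\le0$. Any feasible $(x_1,\dots,x_{t-1})$ has a feasible extension $x_t$, so

$$\rho_t^{\mathsf T}(h_t-T_tx_{t-1})\le\rho_t^{\mathsf T}W_tx_t\le0.$$

Replacing $\tilde\lambda_t$ by $\lambda_t$ therefore does not decrease the objective at any feasible point. Hence $(P_{t-1})$ has value at least $z^*$. For $(P_1)$ this property is (13). □

### 3.3 From labelings to sufficient partition trees

The next lemma is the central step. It splits each node according to (12), much as a prior is split into posteriors in the splitting lemma of Aumann and Maschler [1]. It then merges the pieces that have the same history of extreme points.

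**Lemma 3.3** *If $\lambda$ is represented by a labeling, then some partition tree $\mathcal P$ on a subtree of $\mathcal U^*$ satisfies $\ell_\lambda\le\mathcal Q^{\mathcal P}\le\mathcal Q$.*

*Proof.* Let $\alpha$ be the labeling, and put $\mu_t:=\mathbb E_t\alpha_{t+1}$. Define $a_o:=1$ and $a_{(e)}:=\alpha_2(e)$ for $e\in E_2$. For $2\le t<H$ and $(u,f)\in U_{t+1}^*$, define

$$a_{(u,f)}:=a_u\,\mu^{e(u)}(f)\,\frac{\alpha_{t+1}(f)}{\mu_t(f)},\tag{14}$$

where the fraction is $0$ if $\mu_t(f)=0$. These functions are nonnegative and adapted. We claim that

$$\sum_{u\in U_t^*:\ e(u)=e}a_u=\alpha_t(e)\qquad\text{for all }e\in E_t.\tag{15}$$

This holds for $t=2$. If it holds for some $t<H$, the last component of (12) gives, for every $f\in E_{t+1}$,

$$\sum_{u\in U_t^*}a_u\,\mu^{e(u)}(f)=\sum_{e\in E_t}\alpha_t(e)\,\mu^e(f)=\mu_t(f).$$

On the event $\{\mu_t(f)=0\}$, every product $a_u\mu^{e(u)}(f)$ therefore vanishes. So does $\alpha_{t+1}(f)$, which is nonnegative with conditional mean zero there. Summing (14) over $u$ now proves (15) for $t+1$. Applying $\mathbb E_t$ to (14) gives

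$$\mathbb E_ta_{(u,f)}=\mu^{e(u)}(f)\,a_u.\tag{16}$$

Set $\pi_u:=\mathbb Ea_u$. Delete each $u\in U_2^*$ with $\pi_u=0$, together with its descendants. The functions $a_u$ of all deleted clusters vanish. By (16), the remaining clusters have positive probability, and

$$\pi_{(u,f)|u}=\mu^{e(u)}(f)\qquad\text{for }u\ne o.\tag{17}$$

Equations (15)–(17), and the definition of $\pi_u$ on level 2, give (8). Lemma 2.2 then supplies the weights. Put $\bar q_u:=q^{e(u)}$. Condition (6) follows from (15) and the second component of (12), so we have a partition tree $\mathcal P$.

Finally, put $\bar\lambda_u:=\lambda^{e(u)}$. By (17), the master's dual constraint at $u\in U_t$ is the inequality defining $D_t$, evaluated at $e(u)$. Thus $\bar\lambda$ is dual feasible for the master problem. By (15) and (12) we have $\sum_{u\in U_t}a_u\bar\lambda_u=\lambda_t$, so its cut is $\ell_\lambda$ by Lemma 2.3. Weak duality gives $\ell_\lambda\le\mathcal Q^{\mathcal P}$, and Lemma 2.1 gives $\mathcal Q^{\mathcal P}\le\mathcal Q$. □

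We can now state the main result.

**Theorem 3.1** *Let problem (1) have finitely many scenarios, fixed recourse and a finite optimal value.*

*(i) Under relatively complete recourse, there is a sufficient partition tree on a subtree of $\mathcal U^*$. Every cluster other than the root has at most $r+1$ successors, and*

$$|U_t|\le|U_t^*|\le(r+1)^{t-2}\,|E_2|\le(r+1)^{t-2}\,2^{\sigma\Gamma},\qquad t=2,\dots,H.$$

*(ii) Without relatively complete recourse, there is still a sufficient partition tree with $|U_t|\le(r+1)^{t-2}\,2^{(\sigma+1)\Gamma}$ for $t=2,\dots,H$.*

*Proof.* (i) Apply Lemma 3.3 to the labeling of Lemma 3.2(ii). The master problem has value at least $z^*$ by (13), and at most $z^*$ because $\mathcal Q^{\mathcal P}\le\mathcal Q$. The size bounds follow from Lemma 3.1.

(ii) By linear programming duality, some dual feasible $\lambda$ satisfies (13). Choose a constant $M$ with $\mathbf 1^{\mathsf T}\lambda_t\le M$ for all stages and scenarios. Append to each $W_t$ the column $\mathbf 1$ with cost $M$, and replace $C_t$ by $C_t\times\{M\}$.

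The enlarged problem has complete recourse. Its value is at most $z^*$, and it is at least $z^*$ because $\lambda$ remains dual feasible. Part (i) gives a sufficient partition tree for it, with $\sigma+1$ in place of $\sigma$. Removing the added columns yields a partition tree for (1) and cannot lower the master's value. By Lemma 2.1 that value equals $z^*$. □

For two stages and fixed costs, $E_2$ is the set $E$ of [17]. Splitting can then be avoided by counting the positive entries of a basic solution, in the spirit of [15, 17]. This recovers [17, Theorem 2.1] without its nondegeneracy assumption.

**Corollary 3.1** *If $H=2$, costs are fixed and recourse is relatively complete, then there is an unsplit sufficient partition with at most $|E_2|+\dim X$ clusters.*

*Proof.* Here every element of $\Delta(E_2)^N$ is a labeling. Take $\lambda$ from Lemma 3.2(ii) and fix $x^0\in X$. The labelings whose cut has the same slope as $\ell_\lambda$ along the affine hull of $X$ form a nonempty polytope in standard form, with $|N|+\dim X$ equations. Choose an extreme point that maximizes the cut at $x^0$. The process $\lambda'$ that it represents still satisfies (13).

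This extreme point has at most $|N|+\dim X$ positive entries, so all but at most $\dim X$ scenarios have a single positive entry. Hence $\lambda'_2$ takes at most $|E_2|+\dim X$ values. Group the scenarios by these values. The values form a dual feasible solution of the resulting master problem with cut $\ell_{\lambda'}$, so the partition is sufficient. □

### 3.4 General distributions

In this subsection $(N,\mathcal F_H,\mathbb P)$ is an arbitrary probability space, with a filtration in which $\mathcal F_1$ is trivial. Policies are required to be integrable, weights are measurable, relations hold almost surely, and the minimum in (1) is read as an infimum.

We use the conditional Lyapunov theorem of Dynkin and Evstigneev [6]. For a sub-$\sigma$-algebra $\mathcal G$, a *$\mathcal G$-atom* is an event $B$ of positive probability such that every event contained in $B$ agrees almost surely with $B\cap G$ for some $G\in\mathcal G$. Suppose that there is no $\mathcal G$-atom. Then, for any integrable vector $\zeta$ and finitely many measurable $w_l\ge0$ with sum one, there is a measurable partition $(B_l)$ with $\mathbb E[1_{B_l}\zeta\mid\mathcal G]=\mathbb E[w_l\zeta\mid\mathcal G]$ for all $l$.

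**Theorem 3.2** *Assume fixed and complete recourse, integrable $h_t$ and $T_2$, costs $q_t\in C_t$, and finite $z^*$. Then the conclusions of Theorem 3.1(i) hold. If moreover $k_H=1$ and some component of $h_H$ has an atomless conditional distribution given $\mathcal F_{H-1}$, then the partition tree can be chosen unsplit.*

*Proof.* Lemmas 2.1–2.3, 3.2(i) and 3.3 do not use finiteness of $N$. In Lemma 3.2(i), measurability holds because barycentric coordinates are continuous. For the first claim it therefore suffices to find a bounded dual feasible $\lambda$ satisfying (13).

For $g\in\prod_{t\ge2}L^1(\mathcal F_t;\mathbb R^{m_t})$, let $\phi(g)$ be the optimal value with right-hand sides $h_t+g_t$. Suppose that $(x_t)$ is feasible for $g$. Keeping $x_1$ and replacing $x_t$ by $x_t+\kappa_td_t$ gives a policy feasible for $g'$, where, scenario by scenario,

$$\kappa_2:=\|g_2'-g_2\|_\infty,\qquad\kappa_t:=\|g_t'-g_t\|_\infty+\kappa_{t-1}\|T_td_{t-1}\|_\infty\quad(t\ge3).$$

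Since the costs are bounded, $\phi(g')\le\phi(g)+L\|g'-g\|_{L^1}$ for a constant $L$. As $\phi(0)=z^*$, the convex function $\phi$ is finite and Lipschitz. It therefore has a subgradient $\lambda\in\prod_{t\ge2}L^\infty(\mathcal F_t;\mathbb R^{m_t})$ at $0$.

Take any $x_1\in X$ and any adapted integrable $x_t\ge0$ and $\eta_t\ge0$, $t\ge2$. The policy $(x_t)$ is feasible for $g_t:=T_tx_{t-1}+W_tx_t-h_t-\eta_t$. The subgradient inequality yields

$$c^{\mathsf T}x_1+\ell_\lambda(x_1)+\mathbb E\sum_{t\ge2}\Big[\big(q_t-W_t^{\mathsf T}\lambda_t-T_{t+1}^{\mathsf T}\mathbb E_t\lambda_{t+1}\big)^{\mathsf T}x_t+\lambda_t^{\mathsf T}\eta_t\Big]\ge z^*.$$

Because $x_t$ and $\eta_t$ are arbitrary, (3) holds. Setting them to zero gives (13).

For the second claim, note that on an $\mathcal F_{H-1}$-atom every random variable agrees with an $\mathcal F_{H-1}$-measurable one. The assumption on $h_H$ thus excludes such atoms. Apply the theorem of [6] to the leaf weights, with $\mathcal G=\mathcal F_{H-1}$ and $\zeta=(1,h_H,T_2)$, and use the indicators $1_{B_l}$ as new leaf weights. This preserves every $\mathbb E_{H-1}w_u$. It therefore preserves (5), and (6) for $t<H$, while (6) is automatic for $t=H$. It also preserves the averages (7), so the master problem is unchanged. □

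## 4 Lower bounds on the size of sufficient partition trees

### 4.1 Optimality of the universal tree

**Theorem 4.1** *Fix matrices $W_2,\dots,W_H,T_3,\dots,T_H$ with complete recourse, and polytopes $C_t$, such that $E_2\ne\emptyset$. There is a finite instance of (1) with these data and finite optimal value for which every sufficient partition tree satisfies $|U_t|\ge|U_t^*|$ for $t=2,\dots,H$.*

*Proof.* Use $\mathcal U^*$ itself as the scenario tree. Thus $e_2$ is uniform on $E_2$, and $e_{t+1}$ has conditional distribution $\mu^{e_t}$. Set $q_t:=q^{e_t}$, $X:=\{0\}$ and $T_2:=0$. The process $\lambda_t^*:=\lambda^{e_t}$ is dual feasible.

We first show that $\lambda^*$ is an extreme point of the polyhedron (3). Suppose that $\lambda^*\pm\varepsilon$ are both dual feasible and that $\varepsilon_\tau=0$ for all $\tau>t$. Then $e_t\pm(\varepsilon_t,0,0)\in D_t$, and so $\varepsilon_t=0$. Backward induction gives $\varepsilon=0$.

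An extreme point of a polyhedron is the unique maximizer of some linear function. We can therefore choose adapted $h_t$ such that $\lambda^*$ is the unique maximizer of $\mathbb E\sum_th_t^{\mathsf T}\lambda_t$ subject to (3). This completes the instance, and by duality the maximum is $z^*$.

Let $\mathcal P$ be sufficient, and let $\bar\lambda$ be an optimal dual solution of its master problem. Lemma 2.3 and uniqueness give $\sum_{u\in U_t}a_u\bar\lambda_u=\lambda_t^*$. Lemma 3.2(i), applied to the master problem, provides $\bar\alpha_u\in\Delta(E_t)$ for $u\in U_t$ with

$$\sum_{e\in E_t}\bar\alpha_u(e)\,e=\Big(\bar\lambda_u,\ \bar q_u,\ \sum_{v\in S(u)}\pi_{v|u}\bar\alpha_v\Big).\tag{18}$$

Put $\alpha_t:=\sum_{u\in U_t}a_u\bar\alpha_u$. Multiplying (18) by $a_u$, summing, and using (6) and (9), we obtain

$$\sum_{e\in E_t}\alpha_t(e)\,e=(\lambda_t^*,\ q_t,\ \mathbb E_t\alpha_{t+1}).$$

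We claim that $\alpha_t$ is the unit vector $\delta_{e_t}$. The right side equals $e_t$ if $t=H$, and also if $t<H$ and $\alpha_{t+1}=\delta_{e_{t+1}}$. Since $e_t$ is an extreme point of $D_t$, the claim follows by backward induction.

Each $a_u$ is positive in some scenario. Hence each $\bar\alpha_u$ is itself a unit vector, and we call the corresponding element of $E_t$ the type of $u$. Every element of $E_2$ occurs as $e_2$, so it is the type of some cluster in $U_2$. By the last component of (18), a non-leaf cluster of type $e$ has a successor of type $f$ whenever $\mu^e(f)>0$. Thus every element of $U_t^*$ is the sequence of types along the path to some cluster in $U_t$, and $|U_t|\ge|U_t^*|$. □

The condition $E_2\ne\emptyset$ is no restriction, since by Lemma 3.2(ii) no instance has a finite value otherwise. For fixed costs, Proposition 2.1 with $\xi_t=h_t$ extends the theorem to every finite tree that is exact for this instance and gives a lower bound for all models, however that tree is constructed.

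The next example shows that the exponent $\sigma\Gamma$ in Theorem 3.1 is correct up to an absolute constant factor.

**Proposition 4.1** *For all integers $H\ge3$ and $s\ge r\ge1$, there is an instance with fixed costs, fixed and complete recourse, $\operatorname{rank}T_t=r$ for $t\ge3$, and $\sigma=3r+2s+2$, in which every sufficient partition tree has*

$$|U_2|\ge(r+1)\,2^{s\Gamma}\ge2^{\sigma\Gamma/7}.$$

*Proof.* Stage $t\ge2$ has variables $\theta_t\ge0$ and $\eta_t\in\mathbb R_+^s$. For $t<H$ it also has a free vector $y_t\in\mathbb R^r$, written as a difference of nonnegative vectors. With $y_1=y_H=0$, the constraints and the cost of stage $t$ are

$$y_{t-1}+\theta_t\mathbf 1\ge h_t',\qquad\eta_t\ge h_t'',\qquad\text{and}\qquad\theta_t+\mathbf 1^{\mathsf T}\eta_t+\tfrac1{r+1}\mathbf 1^{\mathsf T}y_t .$$

This model has complete recourse and the stated parameters.

Let $\Sigma:=\{\lambda'\in\mathbb R^r_+\mid\mathbf 1^{\mathsf T}\lambda'\le1\}$. Omitting the fixed cost component, we have $D_H=\Sigma\times[0,1]^s$ and $D_t=\Sigma\times[0,1]^s\times M_t$ for $t<H$. Here $M_t$ is the set of $\mu\in\Delta(E_{t+1})$ under which the $\Sigma$-component has mean $\frac1{r+1}\mathbf 1$.

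Suppose that each of the $r+1$ vertices of $\Sigma$ is the $\Sigma$-component of exactly $K_{t+1}$ elements of $E_{t+1}$. By the product structure, these classes exhaust $E_{t+1}$. Membership in $M_t$ then means that each class has mass $1/(r+1)$. So $M_t$ is a product of $r+1$ simplices with $K_{t+1}$ vertices each, and the same property holds at stage $t$ with $K_t=2^sK_{t+1}^{r+1}$.

Since $K_H=2^s$, we get $|E_2|=(r+1)2^{s\Gamma}$. Now apply Theorem 4.1 and note that $\sigma\le7s$. □

### 4.2 The need for splitting and for future information

Consider the three-stage inventory model with a trivial first stage and fixed costs,

$$\min\ \mathbb E\big[\tfrac12x_2+x_3\big]\quad\text{s.t.}\quad x_2\ge h_2,\quad x_2+x_3\ge h_3,\quad x_2,x_3\ge0.\tag{19}$$

**Proposition 4.2** *Every finite instance of (19) has a sufficient partition tree with at most four leaves. However, for every integer $K\ge1$:*

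*(i) there is a stagewise independent instance with $K$ second-stage nodes in which every nonanticipative sufficient partition tree has $|U_2|\ge K$;*

*(ii) there is an instance with $2K$ scenarios in which every unsplit sufficient partition tree has $|U_3|\ge K+1$.*

*Proof.* The dual constraints are $0\le\lambda_3\le1$, $\lambda_2\ge0$ and $\lambda_2+\mathbb E_2\lambda_3\le\frac12$. So $E_3=\{0,1\}$. In the coordinates $(\lambda,\mu(1))$, the set $E_2$ consists of $(0,0)$, $(\frac12,0)$ and $(0,\frac12)$. The universal tree thus has four leaves, and Theorem 3.1 gives the first claim.

For any sufficient partition tree, let $\bar\lambda$ be an optimal dual solution of the master problem. By Lemma 2.3,

$$\lambda_3=\sum_{v\in U_3}w_v\bar\lambda_v\tag{20}$$

is part of an optimal dual solution of (19). Put $\beta_k:=(K-k+1)/(3K)$ for $k=1,\dots,K$. These numbers are distinct and lie in $(0,\frac12)$.

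(i) Let $h_2$ be uniform on $\{1,\dots,K\}$. Independently, let $h_3$ equal $0$ with probability $2/3$, and $j+\frac12$ with probability $1/(3K)$ for $j=1,\dots,K$. Then $\mathbb P(h_3>k)=\beta_k<\frac12$, so $x_2=h_2$ is optimal. Complementary slackness forces $\lambda_3=1_{\{h_3>h_2\}}$.

Since $\bar\lambda_v\in[0,1]$ and $\lambda_3\in\{0,1\}$, equation (20) implies $w_v\lambda_3=w_v\bar\lambda_v$ for every leaf $v$. Fix $u\in U_2$, sum over $v\in S(u)$ and apply $\mathbb E_2$. If $w_u$ is $\mathcal F_2$-measurable, (5) gives

$$w_u\,\beta_{h_2}=w_u\sum_{v\in S(u)}\pi_{v|u}\bar\lambda_v .$$

The last sum is a constant and the $\beta_k$ are distinct. So $w_u$ is positive at only one second-stage node, and $|U_2|\ge K$.

(ii) Let $h_2$ be uniform on $\{\beta_1,\dots,\beta_K\}$. Given $h_2=\beta_k$, let $h_3$ equal $2$ with probability $\beta_k$ and $1$ otherwise. Then $x_2=1$ is optimal. Complementary slackness forces $\lambda_2=0$, $\mathbb E_2\lambda_3=\frac12$, and $\lambda_3=1$ where $h_3=2$.

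Consequently $\lambda_3=(\frac12-\beta_k)/(1-\beta_k)$ in the scenario $(\beta_k,1)$, and $\lambda_3$ takes $K+1$ distinct values. For an unsplit partition tree, (20) allows at most $|U_3|$ values. □

Part (i) applies in particular to stagewise partitions, and agrees with the observation in [14].

## 5 Conclusions

The sufficient partition theorem of [17] extends to multistage linear programs with fixed recourse, random costs and dependent data, provided that clusters may share scenarios and use future information consistently. Under complete recourse, a single finite tree, determined by the matrices and the cost polytopes, serves all distributions, and no smaller size suffices in the worst case.

Like the two-stage theorem, this is an existence result whose construction starts from an optimal dual solution. It remains to design an adaptive method that finds such partition trees efficiently. The instances of Theorem 4.1 also have dependent stages in general, and we leave open whether stagewise independence allows a bound that is only singly exponential in the horizon.
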